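**MULTIPLIERS AND ERROR ESTIMATES FOR UNSATURATED OPTIMAL CONTROLS OF THE STEADY NAVIER–STOKES EQUATIONS WITH ANY NUMBER OF CONTROL COMPONENTS**

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study velocity tracking with box constraints for the stationary Navier–Stokes equations in dimensions two and three, for any viscosity and without smallness of the data. The control acts in an open subset through a Lipschitz matrix field and may be a single scalar function. We prove that every local solution which is not bang-bang has a Lagrange multiplier, and we give second order conditions without gap for such solutions. The linearized state equation may be singular, and the control need not compensate for its cokernel. For stable finite elements, the minimal cost near such a solution is approximated with order $h^2$, with no second order assumption. Under quadratic growth, control and state converge with order $h$. This order is optimal for the pair when errors of order $h^2$ in the force are allowed. Bang-bang solutions must be excluded: in a solid torus we construct a problem whose unique global solution has no multiplier and is missed by suitable discretizations with piecewise constant controls.

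**Key words.** optimal control, stationary Navier–Stokes equations, abnormal multipliers, unique continuation, error estimates

**AMS subject classifications.** 49K20, 49M25, 65N15, 35Q30

**1. Introduction.** This paper asks when an optimal control of a steady viscous flow has a Lagrange multiplier, and when it can be approximated by finite elements, if nothing is assumed about the linearized equations. We take the problem of Casas, Mateos, and Raymond [7]:

$$(\mathrm P)\qquad \min\{F(u,y)\mid u\in U_{ad},\ (u,y)\text{ solves }(1.2)\},$$

where

$$F(u,y)=\frac12\int_\Omega|y-y_d|^2dx+\frac N2\int_\omega|u|^2dx,\tag{1.1}$$

$$-\nu\Delta y+(y\cdot\nabla)y+\nabla p=f+\mathcal Cu,\quad \operatorname{div}y=0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\tag{1.2}$$

and $U_{ad}=\{u\in L^2(\omega;\mathbb R^m)\mid \alpha_j\le u_j\le\beta_j,\ 1\le j\le m\}$. Here $\mathcal Cu=\chi_\omega Mu$, and $M$ is a Lipschitz matrix field with columns $M_1,\dots,M_m$. For $m=1$ the direction of the force is prescribed and only its intensity is controlled.

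For large data the linearization of (1.2) can be singular, and the general optimality conditions are of Fritz John type [1]: the multiplier of the cost may vanish. Qualified conditions have been derived from smallness of the data [21] or from a constraint qualification [1, 15]. In [7] the optimal state is assumed to be nonsingular. Under this hypothesis and a second order condition, the control error is shown there to be $O(h)$ for piecewise constant controls and $O(h^2)$ for undiscretized ones. Recent error analyses keep the nonsingularity hypothesis [12, 13].

We call a control $\bar u$, or a pair $(\bar u,\bar y)$, *unsaturated* if

$$\big|\{x\in\omega\mid M_j(x)\ne0,\ \alpha_j<\bar u_j(x)<\beta_j\}\big|>0\quad\text{for some }j,\tag{1.3}$$

and *bang-bang* otherwise. Condition (1.3) does not involve the state. It is automatic if one component with $M_j\not\equiv0$ is unconstrained.

We prove that every unsaturated local solution satisfies the optimality conditions in qualified form (Theorem 3.5), and we characterize quadratic growth at unsaturated pairs (Theorem 3.6). For conforming stable discretizations, the minimizers of the discrete problem in a fixed neighborhood of an unsaturated local solution satisfy

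$$|F(\bar u_h,\bar y_h)-F(\bar u,\bar y)|\le Ch^2.\tag{1.4}$$

If quadratic growth holds, they also satisfy

$$\|\bar u_h-\bar u\|_{L^2}+\|\bar y_h-\bar y\|_{H^1}\le Ch\tag{1.5}$$

(Theorem 4.3). With the skew-symmetric form of the convective term, the global optimal values converge with order $h^2$ whenever all global solutions are unsaturated (Theorem 4.4). This covers all data if there are no bounds and $M\not\equiv0$.

Assumption (1.3) cannot be dropped. In any smooth domain where some smooth force has a disconnected set of steady states, we find data for which the unique global solution has no multiplier (Theorem 5.2). Proposition 5.1 provides such a domain. We know of no earlier example showing that the Fritz John form is unavoidable for (P). The order in (1.5) is optimal, even for undiscretized controls, within our class of schemes, which allows an error $O(h^2)$ in $f$ (Proposition 5.3). We do not decide whether this loss occurs for a particular element when $f$ is integrated exactly.

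The closest result is due to Vexler [22], who treats a scalar nonmonotone semilinear equation. He obtains multipliers and no-gap conditions when the inactive set has positive measure, and he shows that this assumption is needed. As in Bonnans and Casas [5], the argument is linear: an abnormal multiplier $\Psi$ vanishes where the constraints are inactive, and hence everywhere by unique continuation. For (P) one learns only that $M_j\cdot\Psi=0$ on the inactive set, and this does not imply $\Psi=0$. In fact every singular state admits a scalar actuator for which the linearized constraint is not surjective, even without bounds (Proposition 5.3).

We therefore use the nonlinearity. An oscillating control concentrated near a point produces a velocity $z$ which acts on $\Psi$ through $\int z\cdot D(\Psi)z$, where $D(\Psi)$ is the strain tensor. This tensor is trace free, and we show that it is nonzero almost everywhere. So the action takes both signs, and one control component suffices to reach them. As a consequence, a defect $\varepsilon$ in the state equation can be removed by a correction of size $\sqrt\varepsilon$ that changes the cost by only $O(\varepsilon)$ (Theorem 3.2). All our positive results follow from this fact.

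The use of Hessians of large index at abnormal points comes from geometric control and degenerate optimization; see Agrachev and Sarychev [3], Arutyunov [4], and, for Lipschitz bounds on the cost, Agrachev and Lee [2]. For the evolution equations, convection is known to replace missing control components; see Coron and Lissy [8] and the global results in [16]. Those results use time-dependent controls and do not apply to (P).

**2. Assumptions and auxiliary results.** Throughout, $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded connected open set of class $C^2$, and $\omega\subset\Omega$ is open and nonempty. We assume $\nu,N>0$, $f,y_d\in L^2(\Omega;\mathbb R^d)$, and $-\infty\le\alpha_j<\beta_j\le+\infty$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and $\|\cdot\|_k$ for the $H^k$ norm.

Let $V$ be the space of divergence-free fields in $H^1_0(\Omega;\mathbb R^d)$. Define $A,B:V\to V'$ by
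$$\langle Ay,\phi\rangle=\nu(\nabla y,\nabla\phi),\qquad \langle B(y),\phi\rangle=((y\cdot\nabla)y,\phi).$$
A pair $(u,y)\in U_{ad}\times V$ is *feasible* if $Ay+B(y)=f+\mathcal Cu$. Local solutions of (P) are understood in the topology of $L^2\times V$.

We use the following classical facts [20]. The Stokes problem has $W^{2,p}$ regularity for $2\le p<\infty$. The equation $Ay+B(y)=\varphi$ is solvable for each $\varphi\in L^2$, and its solutions are bounded in $H^2\subset L^\infty$ when $\varphi$ is bounded in $L^2$. In particular (P) has a global solution.

Set $D(\phi)=\frac12(\nabla\phi+\nabla\phi^T)$. Integration by parts gives

$$\langle B(z),\phi\rangle=-\int_\Omega z\cdot D(\phi)z,\qquad \langle B'(y)z,\phi\rangle=-2\int_\Omega z\cdot D(\phi)y.\tag{2.1}$$

For $y\in V\cap H^2$, the operator $A+B'(y):V\to V'$ is Fredholm of index zero. We call $y$ *singular* if this operator is not invertible. The kernel of its adjoint consists of the solutions $\Psi\in V$ of

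$$-\nu\Delta\Psi+\nabla\pi=2D(\Psi)y.\tag{2.2}$$

These belong to $H^2$, hence to $W^{2,6}\subset C^1(\bar\Omega)$.

We need unique continuation for $D(\Psi)$ from sets of positive measure. For Stokes systems, weak unique continuation is due to Fabre and Lebeau [10], and strong unique continuation to Regbaoui [18] and Lin, Uhlmann, and Wang [17]. We follow the known method of convexified singular weights, and include the proof in the form that (2.2) requires.

LEMMA 2.1. *Let $w_\tau(x)=|x|^{-2\tau}\exp(2\tau|x|^{1/2})$ and $\gamma\in\mathbb R$. There are $C,\tau_0$ with the following property. If $\varphi\in H^1$ and $\Xi,\Xi_0\in L^2$ have compact support in $\{0<|x|<1\}$ and $\Delta\varphi=\operatorname{div}\Xi+\Xi_0$, then for $\tau\ge\tau_0$*

$$\tau\big\||x|^{\gamma-1}w_\tau\varphi\big\|+\big\||x|^\gamma w_\tau\nabla\varphi\big\|\le C\tau^{1/2}\big\||x|^{\gamma-1/4}w_\tau(|\Xi|+|x||\Xi_0|)\big\|.$$

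*Proof.* Put $|x|=e^{-t}$ and expand $\varphi$ in orthonormal spherical harmonics. With $k'=k+d-2$, a coefficient $\varphi_k(t)$ of degree $k$ satisfies
$$(\partial_t+k)(\partial_t-k')\varphi_k=-a_k'+(1+k)b_k.$$
Here $a_k$ is the coefficient of the radial part of $|x|\Xi$. By Bessel's inequality, the sum of all $a_k^2+b_k^2$ is at most $C\int_{S^{d-1}}(|x|^2|\Xi|^2+|x|^4\Xi_0^2)$. The functions $p_k=\varphi_k'-k'\varphi_k+a_k$ and $q_k=\varphi_k'+k\varphi_k+a_k$ satisfy
$$p_k'+kp_k=(1+k)b_k+ka_k,\qquad q_k'-k'q_k=(1+k)b_k-k'a_k,$$
and $|\varphi_k'|+\sqrt{kk'}\,|\varphi_k|\le C(|p_k|+|q_k|+|a_k|)$.

Let $H(t)=2\tau(t+e^{-t/2})+(\frac54-\gamma-\frac d2)t$. For large $\tau$ we have $\tau/2\le H'\le3\tau$ and $H''=\frac\tau2e^{-t/2}$ on $(0,\infty)$. For compactly supported $p$ and real $\ell$, expanding the square gives

$$\int e^{2H}(p'+\ell p)^2=\int|(e^Hp)'|^2+\int\big((\ell-H')^2+H''\big)e^{2H}p^2.\tag{2.3}$$

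Separating the cases $|\ell|\le6\tau$ and $|\ell|>6\tau$, we find
$$(\ell-H')^2+H''\ge c\,\tau^{-1}e^{-t/2}(1+|\ell|)^2.$$
Therefore the $L^2(dt)$ norms of $e^{H-t/4}p_k$ and $e^{H-t/4}q_k$ are at most $C\tau^{1/2}\|e^H(|a_k|+|b_k|)\|$. Summing the squares and returning to the variable $x$ gives the bound for $\nabla\varphi$. The bound for $\varphi$ follows from it by (2.3), with $\ell=0$ and $H-t/4$ in place of $H$. □

THEOREM 2.2. *Let $y\in V\cap H^2$ and let $\Psi\in V\setminus\{0\}$ solve* (2.2). *Then $D(\Psi)\neq0$ almost everywhere in $\Omega$.*

*Proof.* Let $\varrho$ be any rigid motion, that is, an affine field with $D(\varrho)=0$. Put $\Theta=\Psi-\varrho$, $W_{il}=\partial_i\Theta_l-\partial_l\Theta_i$, and $\Xi=2D(\Psi)y=2D(\Theta)y$. Then

$$\Delta\Theta_l=\sum_i\partial_iW_{il},\qquad -\nu\Delta W_{il}=\partial_i\Xi_l-\partial_l\Xi_i,\qquad|\Xi|\le C|D(\Theta)|.\tag{2.4}$$

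Suppose that $Z=\{D(\Psi)=0\}$ has positive measure, and place the origin at a density point of $Z$ in $\Omega$.

(i) We first adapt an argument of de Figueiredo and Gossez [9]. By Korn's inequality, we can choose $\varrho$ so that $\|\nabla\Theta\|_{L^2(B_{2r})}\le C\|D(\Psi)\|_{L^2(B_{2r})}$. Interior estimates for the second and then the first equation in (2.4) yield

$$r\|\nabla^2\Psi\|_{L^2(B_r)}\le C\|D(\Psi)\|_{L^2(B_{2r})}.\tag{2.5}$$

Hölder's inequality and the embedding $H^1\subset L^4$ now give
$$\|D(\Psi)\|_{L^2(B_r)}\le C\Big(\frac{|B_r\setminus Z|}{|B_r|}\Big)^{1/4}\|D(\Psi)\|_{L^2(B_{2r})}.$$
The factor on the right tends to zero with $r$. By iteration $\|D(\Psi)\|_{L^2(B_r)}=O(r^k)$ for every $k$, and by (2.5) the same holds for $\nabla^2\Psi$.

From now on let $\varrho$ be the first order Taylor polynomial of $\Psi$ at $0$, which is a rigid motion. Poincaré's inequality on dyadic balls shows that $\|\Theta\|_{H^1(B_r)}=O(r^k)$ for every $k$.

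(ii) Let $r<1$ with $B_r\subset\Omega$, and let $\chi\in C_c^\infty(B_r)$ equal $1$ on $B_{r/2}$. If $\Delta\varphi=\operatorname{div}X$, then
$$\Delta(\chi\varphi)=\operatorname{div}(\chi X+2\varphi\nabla\chi)-X\cdot\nabla\chi-\varphi\Delta\chi .$$
This formula and the infinite order vanishing allow us to apply Lemma 2.1 to $\chi\Theta$ and $\chi W$, after inserting and removing a cutoff at the origin. We take $\gamma=0$ and $\gamma=3/4$, respectively. Since $w_\tau$ is radially decreasing, we obtain
$$\|w_\tau\nabla\Theta\|_{L^2(B_{r/2})}\le C\tau^{1/2}\big\||x|^{-1/4}w_\tau\chi W\big\|+C_r\tau^{1/2}w_\tau(r/2),$$
$$\tau^{1/2}\big\||x|^{-1/4}w_\tau\chi W\big\|\le Cr^{1/2}\|w_\tau\nabla\Theta\|_{L^2(B_{r/2})}+C_rw_\tau(r/2).$$
Here $C$ depends only on $d$, $\nu$, and $\|y\|_{L^\infty}$, and $C_r$ is independent of $\tau$. For $r$ below a fixed threshold we absorb the term with $r^{1/2}$. Letting $\tau\to\infty$ gives $\Theta=0$ in $B_{r/2}$.

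This step can be repeated at every point near which $\Theta$ vanishes, with the same threshold. By connectedness $\Theta=0$ in $\Omega$. Hence $D(\Psi)=0$, and $\Psi\in H^1_0$ implies $\Psi=0$, a contradiction. □

**3. Analysis of the control problem.** We fix a feasible pair $(\bar u,\bar y)$, not yet assumed optimal, and set $L=A+B'(\bar y)$.

**3.1. Reduction to finitely many equality constraints.** Let $z_1,\dots,z_n$ and $\Psi_1,\dots,\Psi_n$ be $L^2$-orthonormal bases of $\ker L$ and $\ker L^*$, and put $Rz=\sum_i(z,z_i)\Psi_i$. If $(L+R)z=0$, testing with $\Psi_i$ gives $(z,z_i)=0$ for all $i$. Then $Lz=0$, and so $z=0$. Thus $L+R$ is an isomorphism. By (2.1) and Stokes regularity,

$$\|\phi\|_2\le C\|\varphi\|\quad\text{whenever }(L+R)^*\phi=\varphi\in L^2.\tag{3.1}$$

Let $K=U_{ad}\times\mathbb R^n$ and $\bar\xi=(\bar u,0)$. For $\xi=(u,s)$ near $\bar\xi$ in $L^2(\omega;\mathbb R^m)\times\mathbb R^n$, consider

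$$Ay+B(y)+R(y-\bar y)=f+\mathcal Cu+\sum_is_i\Psi_i.\tag{3.2}$$

By the inverse function theorem, (3.2) has a unique solution $y=G(\xi)$ near $\bar y$. It is a smooth, Lipschitz function of the right-hand side in $V'$, and it is bounded in $H^2$. Define
$$J(\xi)=F(u,G(\xi)),\qquad g_i(\xi)=(G(\xi)-\bar y,z_i)-s_i .$$
The feasible pairs near $(\bar u,\bar y)$ correspond exactly to the points $\xi\in K$ near $\bar\xi$ with $g(\xi)=0$.

The difference $w=G(\xi)-\bar y$ satisfies

$$Lw+B(w)=\mathcal C(u-\bar u)-\sum_ig_i(\xi)\Psi_i.\tag{3.3}$$

Testing with $\Psi_i$ and using (2.1), we get

$$g_i(\xi)=(\mathcal C(u-\bar u),\Psi_i)+\int_\Omega w\cdot D(\Psi_i)w.\tag{3.4}$$

If $\bar y$ is nonsingular, then $n=0$ and the constraint $g=0$ is void.

**3.2. Second order corrections.** Assume that $\bar u$ is unsaturated. Fix $j$, $\delta>0$, and a set $E\subset\omega$ of positive measure such that

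$$M_j\ne0\quad\text{and}\quad\alpha_j+\delta\le\bar u_j\le\beta_j-\delta\quad\text{on }E.\tag{3.5}$$

We identify $v\in L^\infty(E)$ with the variation of $\xi$ whose $j$th control component is $v$, extended by zero, and whose other entries vanish. Put $z_v=(L+R)^{-1}(vM_j)$. By (3.4),
$$q(v):=\tfrac12g''(\bar\xi)v^2=\Big(\int_\Omega z_v\cdot D(\Psi_i)z_v\Big)_{1\le i\le n}.$$

We say that $a\in\mathbb R^n$ is *attainable* if, for every $k\in\mathbb N$ and $\kappa>0$, there is a linear map $c\mapsto v_c$ from a $k$-dimensional Euclidean space into $L^\infty(E)$ such that

$$\big|q(v_c)-|c|^2a\big|\le\kappa|c|^2\quad\text{for all }c.\tag{3.6}$$

Since $k$ is arbitrary, we may in addition impose any finite number of homogeneous linear conditions on all the $v_c$, by passing to a subspace.

LEMMA 3.1. *Every vector of $\mathbb R^n$ is a nonnegative combination of attainable vectors.*

*Proof.* A convex cone other than $\mathbb R^n$ lies in a closed half-space through the origin. It therefore suffices to find, for each $\lambda\ne0$, an attainable $a$ with $\lambda\cdot a>0$.

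Let $\Psi=\sum\lambda_i\Psi_i$. By Theorem 2.2 there is a density point $x_0\in E$ with $S=D(\Psi)(x_0)\ne0$. Put $e=M_j(x_0)\neq0$.

(i) *A model flow.* For $\theta\in C_c^\infty(\mathbb R^d)$ set
$$w=(\Delta\theta)e-\nabla(e\cdot\nabla\theta).$$
This field has compact support and zero divergence, and $-\nu\Delta w$ equals $-\nu(\Delta^2\theta)e$ up to a gradient.

Since $S\ne0$ is symmetric and trace free, the open set $\{b\mid b\cdot Sb>0\}$ is nonempty. It contains a unit vector $b$ that is neither parallel nor orthogonal to $e$. Let $b'$ be the unit vector along $e-(b\cdot e)b$, so that $e-(b'\cdot e)b'=(b\cdot e)b$. Take $\theta=t^{-2}\chi\cos(t\,b'\cdot x)$ with $0\neq\chi\in C_c^\infty$. Then
$$w=-\chi\cos(t\,b'\cdot x)\,(b\cdot e)\,b+O(1/t).$$
We fix $t$ so large that $\int w\cdot Sw>0$. The vector $a$ with components $\int w\cdot D(\Psi_i)(x_0)w$ then satisfies $\lambda\cdot a>0$. It remains to show that $a$ is attainable.

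(ii) *Concentration.* Take $k+d(d+1)$ translates $\theta_l$ of $\theta$ with disjoint supports. Let $\theta_c=\sum c_l\theta_l$, and let $w_c$ be the associated field. For small $\varepsilon>0$ define
$$w_c^\varepsilon(x)=\varepsilon^{-d/2}w_c\Big(\frac{x-x_0}\varepsilon\Big),\qquad \varphi_c^\varepsilon(x)=-\nu\varepsilon^{-2-d/2}(\Delta^2\theta_c)\Big(\frac{x-x_0}\varepsilon\Big),\qquad v_c=\chi_E\varphi_c^\varepsilon .$$
These functions are supported in a ball $B^\varepsilon\subset\omega$ with center $x_0$ and radius $C\varepsilon$. Moreover $Aw_c^\varepsilon=\varphi_c^\varepsilon e$ in $V'$ and $\|w_c^\varepsilon\|\le C|c|$.

Put $r_c=v_cM_j-\varphi_c^\varepsilon e$. Since $x_0$ is a density point of $E$ and $M_j$ is continuous, $\|r_c\|=o(\varepsilon^{-2})|c|$ uniformly in $c$. We restrict $c$ to a $k$-dimensional subspace, depending on $\varepsilon$, on which $r_c$ is orthogonal to all affine vector fields. This is possible because these are $d(d+1)$ linear conditions. Subtracting from $\phi\in V\cap H^2$ its best affine approximation on $B^\varepsilon$, we get
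$$|(r_c,\phi)|\le C\varepsilon^2\|r_c\|\,\|\phi\|_2=o(1)|c|\,\|\phi\|_2 .$$
By (2.1) and $H^1\subset L^6$, we also have
$$|\langle(B'(\bar y)+R)w_c^\varepsilon,\phi\rangle|\le C|c|\Big(\|\nabla\phi\|_{L^2(B^\varepsilon)}+\|\phi\|\sum_i\|z_i\|_{L^2(B^\varepsilon)}\Big)=o(1)|c|\,\|\phi\|_2 .$$
Now $(L+R)(z_{v_c}-w_c^\varepsilon)=r_c-(B'(\bar y)+R)w_c^\varepsilon$. Duality and (3.1) give $\|z_{v_c}-w_c^\varepsilon\|=o(1)|c|$. The tensors $D(\Psi_i)$ are continuous on $\bar\Omega$ and the translates have disjoint supports. Hence $q(v_c)=|c|^2a+o(1)|c|^2$, which is (3.6) for small $\varepsilon$. □

THEOREM 3.2. *Let $(\bar u,\bar y)$ be an unsaturated feasible pair. There are $\rho,C>0$ with the following property. For every $\xi\in K$ with $\|\xi-\bar\xi\|\le\rho$, there is a continuous map $a\mapsto v(a)$ from $\{a\in\mathbb R^n\mid|a|\le\rho\}$ into $L^\infty(E)$ such that $\xi+v(a)\in K$ and*

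$$|g(\xi+v(a))-g(\xi)-a|\le\tfrac12|a|,\qquad\|v(a)\|_{L^\infty}^2+|J(\xi+v(a))-J(\xi)|\le C|a|.\tag{3.7}$$

*Proof.* By Lemma 3.1, the coordinate vectors and their negatives are nonnegative combinations of finitely many attainable vectors $a^1,\dots,a^p$. Splitting each coordinate of $a$ into its positive and negative parts, we obtain continuous functions $\gamma_l\geq0$ with
$$a=\sum_l\gamma_l(a)^2a^l,\qquad\sum_l\gamma_l(a)^2\le C_1|a|.$$
Choose successively maps $c\mapsto v^l_c$ satisfying (3.6) for $a^l$, with $k=n+2$ and $\kappa=1/(4C_1)$. At step $l$ we impose the finitely many linear conditions
$$g''(\bar\xi)(v^l_c,v^{l'}_{c'})=0\quad\text{for all }l'<l\text{ and all }c'.$$
These maps do not depend on $\xi$.

Given $\xi=(u,s)$, let $E_u=\{x\in E\mid|u_j-\bar u_j|\le\delta/2\}$. Then $|E\setminus E_u|\le4\rho^2/\delta^2$. Since $k=n+2$, there is for each $l$ a unit vector $c_l$ such that $\chi_{E_u}v^l_{c_l}$ is annihilated by both $g'(\xi)$ and $J'(\xi)$. Define
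$$\tilde v(a)=\sum_l\gamma_l(a)v^l_{c_l},\qquad v(a)=\chi_{E_u}\tilde v(a).$$
Then $\|\tilde v(a)\|_{L^\infty}^2\le C|a|$. By (3.5), $\xi+v(a)\in K$ if $\rho$ is small. Since $J'(\xi)v(a)=0$, Taylor's formula gives the bound for $J$.

We also have $g'(\xi)v(a)=0$ and $\|v(a)-\tilde v(a)\|\le C\rho|a|^{1/2}$. Hence, uniformly in $\xi$ and $a$ as $\rho\to0$,
$$g(\xi+v(a))-g(\xi)=q(\tilde v(a))+o(1)|a|=\sum_l\gamma_l(a)^2q(v^l_{c_l})+o(1)|a|.$$
By (3.6) the last sum differs from $a$ by at most $|a|/4$. This proves (3.7) for small $\rho$. □

For $\mu\ge0$, consider the inequality

$$F(u,y)\ge F(\bar u,\bar y)+\frac\mu2\big(\|u-\bar u\|^2+\|y-\bar y\|^2\big)\quad\text{for all feasible }(u,y)\text{ near }(\bar u,\bar y).\tag{3.8}$$

For $\mu=0$ this is local optimality. If it holds with some $\mu>0$, we speak of *quadratic growth*.

COROLLARY 3.3. *Let $(\bar u,\bar y)$ be an unsaturated feasible pair. For every $\xi\in K$ near $\bar\xi$ there is $v\in L^\infty(E)$ such that*

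$$\xi+v\in K,\qquad g(\xi+v)=0,\qquad\|v\|_{L^\infty}^2+|J(\xi+v)-J(\xi)|\le C|g(\xi)|.\tag{3.9}$$

*If* (3.8) *holds, then for all $\xi=(u,s)\in K$ near $\bar\xi$,*

$$J(\xi)+C|g(\xi)|\ge J(\bar\xi)+\frac\mu4\big(\|u-\bar u\|^2+\|G(\xi)-\bar y\|^2\big).\tag{3.10}$$

*Proof.* By (3.7), the map $a\mapsto a-g(\xi+v(a))$ sends the ball $|a|\le2|g(\xi)|$ into itself. Brouwer's theorem gives (3.9). For (3.10), apply (3.8) to the feasible pair associated with $\xi+v$. Its squared distance from $(u,G(\xi))$ is at most $C|g(\xi)|$, and the triangle inequality gives the result. □

**3.3. First and second order optimality conditions.** Let $\Lambda$ be the set of all $\Phi\in V$ satisfying the qualified first order conditions

$$L^*\Phi=\bar y-y_d,\qquad(\mathcal C^*\Phi+N\bar u,u-\bar u)\ge0\quad\forall u\in U_{ad}.\tag{3.11}$$

Each $\Phi\in\Lambda$ belongs to $H^2$, and

$$\bar u=\operatorname{Proj}_{[\alpha,\beta]}\big(-N^{-1}M^T\Phi\big)\quad\text{in }\omega.\tag{3.12}$$

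We call $v\in L^2(\omega;\mathbb R^m)$ *tangent* if, for every $l$, $v_l\ge0$ where $\bar u_l=\alpha_l$ and $v_l\le0$ where $\bar u_l=\beta_l$. The critical cone and the Hessian associated with $\Phi$ are
$$\mathcal K=\{(v,z)\in L^2\times V\mid v\text{ tangent},\ Lz=\mathcal Cv,\ (\bar y-y_d,z)+N(\bar u,v)=0\},$$
$$Q_\Phi(v,z)=\|z\|^2+N\|v\|^2+2\int_\Omega z\cdot D(\Phi)z .$$
Testing (3.3) with $\Phi\in\Lambda$ yields the exact identity

$$J(\xi)-J(\bar\xi)+\sum_i(\Psi_i,\Phi)g_i(\xi)=(\mathcal C^*\Phi+N\bar u,u-\bar u)+\tfrac12Q_\Phi(u-\bar u,G(\xi)-\bar y).\tag{3.13}$$

The next lemma is a known polyhedricity property of boxes; compare [23].

LEMMA 3.4. *Let $v$ be tangent and let $\ell$ be a bounded linear map on $L^2(\omega;\mathbb R^m)$ of finite rank. There are $v_k\to v$ in $L^2$ with $\ell v_k=\ell v$ and $\bar u+v_k/(2k)\in U_{ad}$ for large $k$.*

*Proof.* Regard $v$ as a function on $\omega\times\{1,\dots,m\}$. The sets $O_k=\{\alpha\le\bar u+v/k\le\beta\}$ increase to a set of full measure. The spaces $\{\ell(\vartheta v)\mid\vartheta\in L^\infty(O_k)\}$ increase, so they are constant from some index $k_0$ on. This final space is closed. It therefore contains the vectors $\ell(v-\chi_{O_k}v)$, which tend to zero. Write them as $\ell(\vartheta_kv)$ with $\vartheta_k\to0$ in $L^\infty(O_{k_0})$, and take $v_k=(\chi_{O_k}+\vartheta_k)v$. For large $k$ the factor lies in $[0,2]$ and vanishes outside $O_k$. □

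THEOREM 3.5. *Let $(\bar u,\bar y)$ be an unsaturated local solution of* (P). *Then $\Lambda\ne\emptyset$. Moreover, if* (3.8) *holds with $\mu\ge0$, then for each $(v,z)\in\mathcal K$ there is $\Phi\in\Lambda$ such that*
$$Q_\Phi(v,z)\ge\frac\mu2\big(\|v\|^2+\|z\|^2\big).$$

*Proof.* The first assertion follows from the second with $(v,z)=0$. All derivatives below are taken at $\bar\xi$.

Given $(v,z)\in\mathcal K$, put $s_i=(z,z_i)$ and $\zeta=(v,s)$. Then $G'\zeta=z$, $g'\zeta=0$, and $J'\zeta=0$. Lemma 3.4 gives $\zeta_k\to\zeta$ in the convex cone $K_0=\bigcup_{t>0}t(K-\bar\xi)$ with $g'\zeta_k=0$ and $J'\zeta_k=0$.

For $\eta\in K_0$ and small $t>0$, the point $\bar\xi+t\zeta_k+t^2\eta$ lies in $K$. Insert it in (3.10), divide by $t^2$, and let first $t\to0$ and then $k\to\infty$. We obtain
$$J'\eta+\tfrac12J''\zeta^2+C\big|g'\eta+\tfrac12g''\zeta^2\big|\ge\mu':=\frac\mu4\big(\|v\|^2+\|z\|^2\big).$$
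Thus the convex set
$$\big\{\big(g'\eta+\tfrac12g''\zeta^2,\ J'\eta+\tfrac12J''\zeta^2-\mu'\big)\mid\eta\in K_0\big\}\subset\mathbb R^n\times\mathbb R$$
does not meet the open convex cone $\{(a,t)\mid t<-C|a|\}$. There is a linear functional that is nonnegative on the former and negative on the latter. Its value at $(0,-1)$ is negative, so it can be normalized to $(\lambda,1)$. Since $K_0$ is a cone containing $0$, this gives

$$(J'+\lambda\cdot g')\eta\ge0\quad\forall\eta\in K_0,\qquad(J''+\lambda\cdot g'')\zeta^2\ge2\mu'.\tag{3.14}$$

Let $(L+R)^*\Phi_0=\bar y-y_d$ and $\Phi=\Phi_0+\sum\lambda_i\Psi_i$. For $\eta=(v',s')$, equations (3.2) and (3.4) give
$$(J'+\lambda\cdot g')\eta=(\mathcal C^*\Phi+N\bar u,v')+\sum_is_i'(\Psi_i,\Phi_0).$$
As $s'$ is unrestricted, $(\Psi_i,\Phi_0)=0$ for all $i$. Hence $R^*\Phi_0=0$, $\Phi\in\Lambda$, and $(\Psi_i,\Phi)=\lambda_i$. Differentiating (3.13) twice shows that $(J''+\lambda\cdot g'')\zeta^2=Q_\Phi(v,z)$, and (3.14) completes the proof. □

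If $\omega=\Omega$, $M=I$, and $\alpha_j<0<\beta_j$ for all $j$, then (3.12) forces $\bar u$ to be continuous and to vanish on $\partial\Omega$. In this case a local solution has a multiplier *if and only if* it is unsaturated.

THEOREM 3.6. *An unsaturated feasible pair has quadratic growth if and only if $\Lambda\ne\emptyset$ and*

$$\text{for each }(v,z)\in\mathcal K\setminus\{0\}\text{ there is }\Phi\in\Lambda\text{ with }Q_\Phi(v,z)>0.\tag{3.15}$$

*Proof.* Necessity is Theorem 3.5. For sufficiency we follow [7, Theorem 3.8], letting the multiplier depend on the direction.

If quadratic growth fails, there are feasible pairs $(\bar u,\bar y)+t_k(v_k,w_k)$ with $t_k\downarrow0$, $\|v_k\|^2+\|w_k\|^2=1$, and cost at most $F(\bar u,\bar y)+t_k^2/k$. They satisfy $Lw_k+t_kB(w_k)=\mathcal Cv_k$. Testing with $w_k$ gives $\|\nabla w_k\|^2\le C(1+\|\nabla w_k\|)$. Along a subsequence, $v_k\rightharpoonup v$ in $L^2$, and $w_k\to z$ weakly in $V$ and strongly in $L^4$.

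The limit $v$ is tangent, $Lz=\mathcal Cv$, and $(\bar y-y_d,z)+N(\bar u,v)\le0$. The reverse inequality follows from (3.11), so $(v,z)\in\mathcal K$. By (3.13), $Q_\Phi(v_k,w_k)\le2/k$ for every $\Phi\in\Lambda$. Hence $Q_\Phi(v,z)\le0$ for every $\Phi\in\Lambda$, and (3.15) gives $(v,z)=0$. The same inequality then implies $\|v_k\|\to0$. Since also $\|w_k\|\to0$, this contradicts the normalization. □

**4. Numerical approximation.**

**4.1. The discrete problem.** Let $V_h\subset H^1_0(\Omega;\mathbb R^d)$ be finite dimensional. Let $T$ and $T_h$ map $\varphi\in H^{-1}$ to the solutions of $\nu(\nabla y,\nabla\phi)=\langle\varphi,\phi\rangle$ posed in $V$ and in $V_h$, respectively. These operators are symmetric and uniformly bounded from $H^{-1}$ to $H^1_0$. Our only assumption on $V_h$ is

$$\|(T-T_h)\varphi\|+h\|(T-T_h)\varphi\|_1\le Ch^2\|\varphi\|\quad\forall\varphi\in L^2.\tag{4.1}$$

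It holds when $V_h$ consists of the discretely divergence-free velocities of a conforming inf-sup stable pair with first order approximation properties [14, Chapter II], as in [7]. By symmetry, $\|(T-T_h)\varphi\|\le Ch\|\varphi\|_{-1}$. By density, $T_h\varphi\to T\varphi$ in $H^1$ for each $\varphi\in H^{-1}$.

Let $\Pi_h$ be either the identity or the $L^2(\omega)$ projection onto the piecewise constant functions of a finite partition of $\omega$. We assume

$$\|\phi-\Pi_h\phi\|_{L^2(\omega)}\le Ch\|\phi\|_{H^1(\mathbb R^d)}.\tag{4.2}$$

This holds if the cells are the intersections of $\omega$ with nonoverlapping simplices or cubes of diameter at most $h$. Put $U_{ad,h}=\Pi_hU_{ad}\subset U_{ad}$. We allow an approximation $f_h$ of the force, possibly $f$ itself, with

$$\|f_h-f\|_{-1}\le Ch^2.\tag{4.3}$$

Finally, let $B_\sigma(y)=(y\cdot\nabla)y+\sigma(\operatorname{div}y)y$ with $\sigma\in\{0,\frac12\}$. The choice $\sigma=0$ is that of [7], and $\sigma=\frac12$ is the skew-symmetric form. The discrete problem is
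$$(\mathrm P_h)\qquad\min\big\{F(u,y)\mid u\in U_{ad,h},\ y=T_h(f_h+\mathcal Cu-B_\sigma(y))\big\}.$$

LEMMA 4.1. *Let $(u_h,y_h)$ be feasible for $(\mathrm P_h)$ and bounded in $L^2\times H^1$ as $h\to0$. Along a subsequence, $u_h\rightharpoonup u$ in $L^2$ and $y_h\to y$ in $H^1$, where $(u,y)$ is feasible for* (P).

*Proof.* Pass to weak limits $u$ and $y$. Then $B_\sigma(y_h)\rightharpoonup B_\sigma(y)$ in $L^{3/2}$, which embeds compactly in $H^{-1}$. Hence $y_h\to T(f+\mathcal Cu-B_\sigma(y))$ in $H^1$. In particular $y\in V$, so $B_\sigma(y)=B(y)$. □

**4.2. Approximation of the auxiliary equation.** We return to the notation of section 3.1 and set
$$\mathcal H(y)=B_\sigma(y)+R(y-\bar y),\qquad\ell(\xi)=f+\mathcal Cu+\sum_is_i\Psi_i .$$
Equation (3.2) reads $y+T(\mathcal H(y)-\ell(\xi))=0$. Its discrete version is

$$y+T_h(\mathcal H(y)-\ell(\xi))=T_h(f_h-f).\tag{4.4}$$

Since $L+R$ is invertible, the method of Brezzi, Rappaz, and Raviart [6] applies to this equation.

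LEMMA 4.2. *There is $r>0$ such that, for small $h$ and for all $\xi$ in a fixed neighborhood of $\bar\xi$, equation* (4.4) *has exactly one solution $G_h(\xi)$ with $\|G_h(\xi)-\bar y\|_1\le r$. It depends continuously on $\xi$, and uniformly in $\xi$*

$$\|G_h(\xi)-G(\xi)\|+h\|G_h(\xi)-G(\xi)\|_1\le Ch^2.\tag{4.5}$$

*Proof.* For $y$ in a bounded subset of $V\cap H^2$, the operator $\mathcal H'(y)$ is uniformly bounded from $H^1_0$ to $L^2$. After integration by parts it is also uniformly bounded from $L^2$ to $H^{-1}$.

The operator $I+T\mathcal H'(\bar y)$ is a compact perturbation of the identity on $H^1_0$, with kernel $\ker(L+R)=\{0\}$. It is therefore invertible. By (4.1), the operators $I+T_h\mathcal H'(\bar y)$ have uniformly bounded inverses for small $h$.

Consider the Newton map for (4.4) with the derivative frozen at $\bar y$. On the ball $\|y-\bar y\|_1\le r$ it has Lipschitz constant $Cr$, and it moves the center by at most $C(h+\|\xi-\bar\xi\|)$. Fix $r$ with $Cr\le\frac12$. The contraction principle gives existence, uniqueness, and continuity. The residual of $y=G(\xi)$ in (4.4) is $O(h)$ in $H^1$, so $e=G_h(\xi)-y$ satisfies $\|e\|_1\le Ch$.

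Subtracting the two equations gives $e+T\mathcal H'(y)e=e_0$, where
$$e_0=(T-T_h)(\mathcal H(y)-\ell(\xi))+(T-T_h)(\mathcal H(y+e)-\mathcal H(y))-TB_\sigma(e)+T_h(f_h-f).$$
Each of the four terms is $O(h^2)$ in $L^2$. Moreover,
$$(I+T\mathcal H'(y))(e-e_0)=-T\mathcal H'(y)e_0 .$$
The operator on the left has a uniformly bounded inverse for $y$ near $\bar y$. Thus $\|e-e_0\|_1\le C\|e_0\|\le Ch^2$. □

**4.3. Error estimates.** Put $\mathcal B_\rho=\{(u,y)\mid\|u-\bar u\|\le\rho,\ \|y-\bar y\|_1\le\rho\}$.

THEOREM 4.3. *Assume* (4.1)–(4.3). *Let $(\bar u,\bar y)$ be an unsaturated local solution of* (P), *and fix $\rho>0$ sufficiently small. For small $h$, the cost attains its minimum over the feasible pairs of $(\mathrm P_h)$ in $\mathcal B_\rho$, and every minimizer $(\bar u_h,\bar y_h)$ satisfies*
$$|F(\bar u_h,\bar y_h)-F(\bar u,\bar y)|\le Ch^2 .$$
*If in addition* (3.15) *holds, then these minimizers are local solutions of $(\mathrm P_h)$ for small $h$, and*
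$$\|\bar u_h-\bar u\|+\|\bar y_h-\bar y\|_1\le Ch .$$

*Proof.* Define $g_h$ as $g$, with $G_h$ in place of $G$. By (4.5), $|g_h-g|\le Ch^2$ near $\bar\xi$. If $\xi=(u,s)$ satisfies $u\in U_{ad,h}$ and $g_h(\xi)=0$, then $(u,G_h(\xi))$ is feasible for $(\mathrm P_h)$.

(i) *A discrete competitor.* By Theorem 3.5, formula (3.12) holds. Extend $\Phi$ by zero and $M$ as a Lipschitz map. Then $\bar u$ is, up to a constant, the restriction of a function in $H^1(\mathbb R^d)$. Hence $\|\bar u-\Pi_h\bar u\|\le Ch$.

Take the map $v(a)$ of Theorem 3.2 at $\xi=\bar\xi$. Write $\xi(a)=\bar\xi+v(a)=(u(a),0)$ and $\xi_h(a)=(\Pi_hu(a),0)$. Then
$$\|u(a)-\Pi_hu(a)\|\le C(h+|a|^{1/2}).$$
By (4.2) and the orthogonality of the projection, $\|\mathcal C(u-\Pi_hu)\|_{-1}\le Ch\|u-\Pi_hu\|$ for every $u$. Together with (4.5) and the Lipschitz dependence in (3.2), this yields

$$\|G_h(\xi_h(a))-G(\xi(a))\|\le Ch(h+|a|^{1/2}).\tag{4.6}$$

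From (3.7), (4.6), and Young's inequality,
$$|g_h(\xi_h(a))-a|\le\tfrac34|a|+C_2h^2 .$$
Brouwer's theorem gives $a$ with $|a|\le4C_2h^2$ and $g_h(\xi_h(a))=0$. The corresponding discrete feasible pair lies within $Ch$ of $(\bar u,\bar y)$ in $L^2\times H^1$. Since $\|\Pi_hu(a)\|\le\|u(a)\|$, estimates (4.6) and (3.7) show that its cost is at most $F(\bar u,\bar y)+Ch^2$.

The discrete feasible set in $\mathcal B_\rho$ is therefore nonempty. It is weakly compact because $V_h$ is finite dimensional, so a minimizer exists.

(ii) *A lower bound.* Let $(u_h,y_h)\in\mathcal B_\rho$ be feasible for $(\mathrm P_h)$. Put $s_i=(y_h-\bar y,z_i)$ and $\xi=(u_h,s)\in K$. For small $\rho$, the uniqueness in Lemma 4.2 gives $y_h=G_h(\xi)$. Thus $g_h(\xi)=0$ and $|g(\xi)|\le Ch^2$. By (3.10) and (4.5),
$$F(u_h,y_h)\ge F(\bar u,\bar y)+\frac\mu4\big(\|u_h-\bar u\|^2+\|y_h-\bar y\|^2\big)-Ch^2 .$$
With $\mu=0$, this and (i) prove the first estimate.

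Under (3.15) we may take $\mu>0$, by Theorem 3.6. For a minimizer we then get $\|\bar u_h-\bar u\|+\|\bar y_h-\bar y\|\le Ch$, and so $\|\xi-\bar\xi\|\le Ch$. The $H^1$ estimate follows from (4.5) and the Lipschitz continuity of $G$. In particular, the minimizer is interior to $\mathcal B_\rho$ for small $h$. □

THEOREM 4.4. *Assume* (4.1)–(4.3) *and $\sigma=\frac12$. If every global solution of* (P) *is unsaturated, then for small $h$ the problem $(\mathrm P_h)$ has a global solution, and*
$$|\min(\mathrm P_h)-\min(\mathrm P)|\le Ch^2 .$$
*Every sequence of discrete global solutions with $h\to0$ has a subsequence converging in $L^2\times H^1$ to a global solution of* (P).

*Proof.* Since $\langle B_{1/2}(y),y\rangle=0$, discrete feasible pairs satisfy $\|y_h\|_1\le C(1+\|u_h\|)$. Theorem 4.3 provides such pairs with cost at most $\min(\mathrm P)+Ch^2$. Hence discrete global solutions exist and are bounded.

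By Lemma 4.1 and lower semicontinuity, any sequence of them has a subsequence whose limit $(\bar u,\bar y)$ is a global solution. The costs converge, so the controls converge strongly. The subsequence eventually lies in the set $\mathcal B_\rho$ of this limit and minimizes the cost there. By Theorem 4.3, $h^{-2}|\min(\mathrm P_h)-\min(\mathrm P)|$ is bounded along it. As the original sequence was arbitrary, this quantity is bounded for small $h$. □

*Remark* 4.5. The hypothesis of Theorem 4.4 can be ensured by a condition on the data. Suppose $0\in U_{ad}$, and let $\lambda_\Omega$ be the first Dirichlet eigenvalue of $-\Delta$. Every state associated with $u=0$ satisfies $\|y\|\le\|f\|/(\nu\lambda_\Omega)$. Comparing costs, we see that no global solution is bang-bang if
$$N\sum_{j:\,M_j\not\equiv0}|\{M_j\ne0\}|\,\min(\alpha_j^2,\beta_j^2)>\Big(\|y_d\|+\frac{\|f\|}{\nu\lambda_\Omega}\Big)^2 .$$
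For $M\not\equiv0$ this holds at any viscosity once the bounds are wide enough.

**5. Counterexamples.** For $\varphi\in L^2$, let $\mathcal S(\varphi)$ be the set of solutions of $Ay+B(y)=\varphi$. It is nonempty and compact. The $H^2$ bound gives the following property:

(5.1) If $\varphi_k\rightharpoonup\varphi$ in $L^2$ and $y_k\in\mathcal S(\varphi_k)$, then a subsequence of $(y_k)$ converges in $V$ to a point of $\mathcal S(\varphi)$.

**5.1. Nonuniqueness with homogeneous boundary conditions.** We start from the swirling flow of Yudovich [24], which does not vanish on the boundary. To cut it off, we first show that it produces a simple eigenvalue in one symmetry class.

PROPOSITION 5.1. *There is a smooth solid torus $\Omega\subset\mathbb R^3$ such that, for every $\nu>0$, the set $\mathcal S(f_1)$ is disconnected for some smooth force $f_1$.*

*Proof.* (i) Let $\Sigma\subset(0,\pi)^2$ be a domain symmetric about $x_2=\pi/2$. Let $\mu_1\ge\mu_2$ be the two largest min-max values of

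$$\frac{2\int_\Sigma\vartheta\,\partial_2\psi}{\int_\Sigma(|\nabla^2\psi|^2+|\nabla\vartheta|^2)},\qquad\psi\in H^2_0(\Sigma)\text{ even},\quad\vartheta\in H^1_0(\Sigma)\text{ odd},\tag{5.2}$$

where parity refers to this symmetry.

Extend $\psi$ and $\vartheta$ by zero to the square. Expand $\psi$ in the functions $\sin kx_1\sin lx_2$, and $\vartheta$ in the functions $\sin kx_1\cos lx_2$. Only odd $l$ occur. If the $(1,1)$ coefficient of $\psi$ vanishes, the quotient is at most
$$\max_{(k,l)\ne(1,1),\ l\text{ odd}}\ \frac{l}{(k^2+l^2)^{3/2}}=\frac3{\sqrt{1000}}<\frac1{10}.$$
Hence $\mu_2<1/10$.

On the whole square, take $\psi=\sin^2x_1\sin^2x_2$ and $\vartheta=c\sin x_1\sin2x_2$. Then
$$\int\vartheta\,\partial_2\psi=\frac{2\pi c}3,\qquad\int|\nabla^2\psi|^2=2\pi^2,\qquad\int|\nabla\vartheta|^2=\frac{5\pi^2c^2}4 .$$
For the best $c$ the quotient equals $(8/(45\pi^2))^{1/2}>1/8$. By density of compactly supported functions, there is a smooth convex symmetric $\Sigma$ with $\mu_1>1/8$.

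(ii) In cylindrical coordinates let $\Omega=\{(r-r_0,x_3)\in\Sigma\}$, with $r_0$ large. For a divergence-free field $Y\in L^4$, define a compact operator $\mathcal T_Y$ on $V$ by
$$(\nabla\mathcal T_Yz,\nabla\phi)=2\int_\Omega z\cdot D(\phi)Y .$$
It depends continuously on $Y\in L^4$ in operator norm. Decompose the axisymmetric fields as $V_{ax}=V_+\oplus V_-$, where $V_+$ is fixed and $V_-$ is reversed by the reflection in the plane $x_3=\pi/2$.

Take $Y=\frac12r_0^4r^{-3}e_\theta$. Then $\mathcal T_Y$ preserves $V_\pm$, and for axisymmetric $z$
$$(Y\cdot\nabla)z+(z\cdot\nabla)Y=-(r_0/r)^4(z_\theta e_r+z_re_\theta).$$
So $\mathcal T_Y$ is self-adjoint on $V_-$. The elements of $V_-$ are
$$z_r=\frac{r_0}r\partial_3\psi,\qquad z_3=-\frac{r_0}r\partial_r\psi,\qquad z_\theta=\vartheta,$$
with $\psi,\vartheta$ as in (5.2). After division by $2\pi r_0$, the two quadratic forms in the Rayleigh quotient of $\mathcal T_Y$ converge in norm to those in (5.2) as $r_0\to\infty$. Fix $r_0$ so large that, on $V_-$, the largest eigenvalue exceeds $1/8$ and the second is below $1/10$. Then $I-9\mathcal T_Y$ is invertible on $V_-$ with Leray–Schauder index $-1$.

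(iii) Multiply $Y$ by an even, axisymmetric cutoff in $C_c^\infty(\Omega)$. The product $Y'$ is divergence free and can be made as close to $Y$ in $L^4$ as we wish. Choose $c$ near $9$ so that $I-c\mathcal T_{Y'}$ is invertible on all of $V$. Its index on $V_-$ is still $-1$.

Put $y_1=\nu cY'$ and $f_1=-\nu\Delta y_1+(y_1\cdot\nabla)y_1$. The map $y\mapsto y+A^{-1}(B(y)-f_1)$ has derivative $I-c\mathcal T_{Y'}$ at $y_1$, so $y_1$ is isolated in $\mathcal S(f_1)$. This map preserves both $V_{ax}$ and $V_+$. By the energy estimate it has degree $1$ on large balls of each. The indices of $y_1$ in these two spaces are opposite, so one of them is $-1$. That space contains a second solution. □

**5.2. An optimal control without a multiplier.**

THEOREM 5.2. *Let $\Omega$ be smooth, and suppose that $\mathcal S(f_1)$ is disconnected for some smooth $f_1$. Take $\omega=\Omega$, $m=d$, $M=I$, and any $N>0$. There are $f\in L^\infty$, $y_d\in V\cap H^2$, and finite bounds $\beta_j=-\alpha_j>0$ with the following properties.*

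(a) *Problem* (P) *has a unique global solution $(\bar u,\bar y)$, and it has quadratic growth.*

(b) *The control $\bar u$ is bang-bang, and $\Lambda=\emptyset$.*

(c) *Given spaces satisfying* (4.1), *there are cubic grids satisfying* (4.2) *and numbers $h'(h)\le h$ such that the following holds. With piecewise constant controls on these grids, states in $V_{h'(h)}$, and $f_h=f$, the discrete feasible states stay at a positive $H^1$ distance from $\bar y$, uniformly in $h$.*

*Proof.* Distances between states are measured in $L^2$, and $\|u\|_\infty=\max_j\|u_j\|_{L^\infty}$.

(i) *Solutions that disappear.* We claim that there are $f_0\in L^\infty$, a nonempty open and closed subset $Z$ of $\mathcal S(f_0)$, and forces $\varphi_k\to f_0$ in $L^\infty$ such that

$$\inf_k\operatorname{dist}(\mathcal S(\varphi_k),Z)>0.\tag{5.3}$$

We use the transversality method of Foias and Temam [11]. Let $X\subset L^\infty$ be the space of divergence-free $H^2$ fields with zero normal trace, and identify forces with their Leray projections in the following maps. Both
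$$y\mapsto Ay+B(y)-f_1\qquad\text{and}\qquad(y,\tau)\mapsto Ay+B(y)-\tau f_1,$$
with $y\in V\cap H^4$, are smooth Fredholm maps into $X$, of index $0$ and $1$. By the Sard–Smale theorem [19] their regular values are residual. Choose common regular values $\psi_k\to0$.

Suppose first that $\mathcal S(f_1+\psi_k)$ is a single point for infinitely many $k$. By (5.1), a subsequence of these points converges in $\mathcal S(f_1)$. Then (5.3) holds along its tail, with $f_0=f_1$ and with $Z$ an open and closed part of $\mathcal S(f_1)$ that omits the limit.

Otherwise, fix $\psi=\psi_k$ such that $\mathcal S(f_1+\psi)$ has at least two points and $\psi$ is so small that $\mathcal S(\psi)$ is a single nonsingular point. The set
$$\{(y,\tau)\mid0\le\tau\le1,\ y\in\mathcal S(\psi+\tau f_1)\}$$
is a compact one-dimensional manifold whose boundary consists of its points over $\tau=0$ and $\tau=1$. There is one such point over $0$, and there are at least two over $1$. So some component does not reach $\tau=0$. Let $\tau_0>0$ be the minimum of $\tau$ on this component, and let $Z$ be its slice at $\tau_0$. Solutions for $0\le\tau<\tau_0$ lie on the other components, which are at a positive distance from this one. Thus (5.3) holds with $f_0=\psi+\tau_0f_1$ and $\varphi_k=f_0-f_1/k$, for large $k$.

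(ii) *The smallest control that restores them.* Choose $\kappa>0$ smaller than the infimum in (5.3) and such that $\operatorname{dist}(Z,\mathcal S(f_0)\setminus Z)\ge4\kappa$. Let $Z_\kappa$ be the closed $\kappa$-neighborhood of $Z$. By (5.1) there is $\varepsilon>0$, with $Nd|\Omega|\varepsilon^2<\kappa^2$, such that $\mathcal S(\varphi)$ lies within $\kappa$ of $\mathcal S(f_0)$ whenever $\|\varphi-f_0\|_\infty\le2\varepsilon$. For such $\varphi$,

$$\text{each }y\in\mathcal S(\varphi)\text{ either lies in }Z_\kappa\text{ or satisfies }\operatorname{dist}(y,Z_\kappa)\ge2\kappa.\tag{5.4}$$

Fix $f_*=\varphi_k$ with $\|f_*-f_0\|_\infty\le\varepsilon$, and set
$$\mathcal U=\{u\in L^\infty\mid\mathcal S(f_*+u)\cap Z_\kappa\ne\emptyset\}.$$
This set is sequentially weak-$*$ closed by (5.1). It contains $f_0-f_*$ but not $0$. Hence $t=\min_{\mathcal U}\|u\|_\infty$ exists, and $0<t\le\varepsilon$.

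We claim that every $u\in\mathcal U$ of norm $t$ satisfies $|u_j|=t$ almost everywhere, for all $j$. If not, $u$ and a corresponding state $y\in Z_\kappa$ form an unsaturated feasible pair for the force $f_*$ and the bounds $\pm t$. Apply (3.9) at this pair to $\xi=((1-\eta)u,0)$, with $\eta\downarrow0$. The correction tends to zero uniformly. It affects only one component $u_j$, on a set where $|u_j|\le t-\delta$. We thus obtain controls of norm less than $t$ whose states converge to $y$. By (5.4) these states eventually lie in $Z_\kappa$, which contradicts the definition of $t$.

(iii) *The data.* Take $\hat u\in\mathcal U$ of norm $t$ and $\bar y\in\mathcal S(f_*+\hat u)\cap Z_\kappa$. Define
$$f=f_*+\tfrac12\hat u,\qquad y_d=\bar y,\qquad\beta_j=-\alpha_j=t/2,\qquad\bar u=\tfrac12\hat u .$$
Let $(u,y)$ be feasible. If $y\in Z_\kappa$, then $\frac12\hat u+u$ belongs to $\mathcal U$ and has norm at most $t$. By (ii) all its components have modulus $t$, which forces $u=\bar u$. In this case
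$$F(u,y)=F(\bar u,\bar y)+\tfrac12\|y-\bar y\|^2 .$$
If $y\notin Z_\kappa$, then (5.4) gives $F(u,y)\ge2\kappa^2>F(\bar u,\bar y)$. This proves (a). Since $|\bar u_j|=t/2$ almost everywhere, (b) follows from the observation after Theorem 3.5.

(iv) *Discretization.* The control $\hat u$ is not constant. Indeed, a constant force is a gradient and does not change the solution set, while $0\notin\mathcal U$. Since $\Omega$ is connected, for each $h$ there is a cube of diameter $h$ on whose intersection with $\Omega$ the control $\bar u$ is not constant. Choose a grid containing this cube. Then $\bar u\notin U_{ad,h}$.

Fix $h$. Suppose that, for arbitrarily small $h'$, some control in $U_{ad,h}$ had a discrete state in $V_{h'}$ within $H^1$ distance $\kappa$ of $\bar y$. Lemma 4.1 would give a feasible pair $(u,y)$ with $u\in U_{ad,h}$ and $\|y-\bar y\|\le\kappa$. By (5.4) and (iii) we would have $u=\bar u$, a contradiction. So every sufficiently small $h'(h)$ has the property in (c). □

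**5.3. Optimality of the order $h$.** If $y_1\ne y_2$ belong to $\mathcal S(\varphi)$, then $y_1-y_2$ lies in the kernel of $A+B'(\frac12(y_1+y_2))$. Hence the domain of Proposition 5.1 carries singular states.

PROPOSITION 5.3. *Let $\bar y\in V\cap H^2$ be singular. Take $f=-\nu\Delta\bar y+(\bar y\cdot\nabla)\bar y$, $y_d=\bar y$, $m=1$, and no bounds. There are a ball $\omega$ and a nowhere vanishing Lipschitz field $M$ such that $(v,z)\mapsto Lz-\mathcal Cv$ is not onto $V'$, while $(0,\bar y)$ is the unique global solution, is unsaturated, and has quadratic growth. For any discretization satisfying* (4.1) *and* (4.2), *there are $f_h$ satisfying* (4.3) *and $c>0$ such that the minimizers in Theorem* 4.3 *obey $\|\bar y_h-\bar y\|\ge ch$ for small $h$.*

*Proof.* On some ball $\omega$, one component of $\Psi_1$ does not vanish, say the $i$th. Take $l\ne i$ and $M=(\Psi_1)_ie_l-(\Psi_1)_le_i$. Then $M$ does not vanish and $\mathcal C^*\Psi_1=0$, so $\Psi_1$ annihilates the range of the linearized operator. The assertions on $(0,\bar y)$ follow from $F(u,y)=\frac12\|y-\bar y\|^2+\frac N2\|u\|^2$.

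Let $f_h=f+\kappa h^2\Psi_1$. Put $\xi_h=(\bar u_h,s)$ with $s_i=(\bar y_h-\bar y,z_i)+\kappa h^2\delta_{i1}$. By Theorem 4.3, $\xi_h\to\bar\xi$ and $\bar y_h\to\bar y$ in $H^1$. Moreover, $\bar y_h$ solves (4.4) at $\xi_h$ with zero right-hand side. Lemma 4.2, applied with the exact force, gives
$$\|\bar y_h-G(\xi_h)\|\le C_3h^2,$$
where $C_3$ does not depend on $\kappa$. Take $\kappa=C_3+1$. Then $|g_1(\xi_h)|\ge h^2$.

Since $\mathcal C^*\Psi_1=0$, identity (3.4) gives $|g_1(\xi_h)|\le C\|G(\xi_h)-\bar y\|^2$. Hence $\|\bar y_h-\bar y\|\ge C^{-1/2}h-C_3h^2$. □

REFERENCES

[1] F. ABERGEL AND E. CASAS, *Some optimal control problems of multistate equations appearing in fluid mechanics*, RAIRO Modél. Math. Anal. Numér., 27 (1993), pp. 223–247.

[2] A. AGRACHEV AND P. LEE, *Optimal transportation under nonholonomic constraints*, Trans. Amer. Math. Soc., 361 (2009), pp. 6019–6047.

[3] A. A. AGRACHEV AND A. V. SARYCHEV, *Abnormal sub-Riemannian geodesics: Morse index and rigidity*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 13 (1996), pp. 635–690.

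[4] A. V. ARUTYUNOV, *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, Dordrecht, 2000.

[5] J. F. BONNANS AND E. CASAS, *Optimal control of semilinear multistate systems with state constraints*, SIAM J. Control Optim., 27 (1989), pp. 446–455.

[6] F. BREZZI, J. RAPPAZ, AND P.-A. RAVIART, *Finite dimensional approximation of nonlinear problems. Part I: Branches of nonsingular solutions*, Numer. Math., 36 (1980), pp. 1–25.

[7] E. CASAS, M. MATEOS, AND J.-P. RAYMOND, *Error estimates for the numerical approximation of a distributed control problem for the steady-state Navier–Stokes equations*, SIAM J. Control Optim., 46 (2007), pp. 952–982.

[8] J.-M. CORON AND P. LISSY, *Local null controllability of the three-dimensional Navier–Stokes system with a distributed control having two vanishing components*, Invent. Math., 198 (2014), pp. 833–880.

[9] D. G. DE FIGUEIREDO AND J.-P. GOSSEZ, *Strict monotonicity of eigenvalues and unique continuation*, Comm. Partial Differential Equations, 17 (1992), pp. 339–346.

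[10] C. FABRE AND G. LEBEAU, *Prolongement unique des solutions de l'équation de Stokes*, Comm. Partial Differential Equations, 21 (1996), pp. 573–596.

[11] C. FOIAS AND R. TEMAM, *Structure of the set of stationary solutions of the Navier–Stokes equations*, Comm. Pure Appl. Math., 30 (1977), pp. 149–164.

[12] F. FUICA AND N. JORK, *Error estimates for an unregularized optimal control problem for the stationary Navier–Stokes equations*, arXiv:2605.01633, 2026.

[13] F. FUICA AND E. OTÁROLA, *A pointwise tracking optimal control problem for the stationary Navier–Stokes equations*, arXiv:2309.14511, 2023.

[14] V. GIRAULT AND P.-A. RAVIART, *Finite Element Methods for Navier–Stokes Equations*, Springer-Verlag, Berlin, 1986.

[15] M. D. GUNZBURGER, L. HOU, AND T. P. SVOBODNY, *Boundary velocity control of incompressible flow with an application to viscous drag reduction*, SIAM J. Control Optim., 30 (1992), pp. 167–181.

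[16] F. HUANG, Z. LIU, P. ZHANG, AND Y. ZHUO, *Global controllability of the Navier–Stokes equations with a scalar control*, arXiv:2612.48905.

[17] C.-L. LIN, G. UHLMANN, AND J.-N. WANG, *Optimal three-ball inequalities and quantitative uniqueness for the Stokes system*, Discrete Contin. Dyn. Syst., 28 (2010), pp. 1273–1290.

[18] R. REGBAOUI, *Strong unique continuation for Stokes equations*, Comm. Partial Differential Equations, 24 (1999), pp. 1891–1902.

[19] S. SMALE, *An infinite dimensional version of Sard's theorem*, Amer. J. Math., 87 (1965), pp. 861–866.

[20] R. TEMAM, *Navier–Stokes Equations*, North–Holland, Amsterdam, 1979.

[21] F. TRÖLTZSCH AND D. WACHSMUTH, *Second-order sufficient optimality conditions for the optimal control of Navier–Stokes equations*, ESAIM Control Optim. Calc. Var., 12 (2006), pp. 93–119.

[22] B. VEXLER, *Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations*, arXiv:2611.36641, 2026.

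[23] G. WACHSMUTH, *A guided tour of polyhedric sets*, J. Convex Anal., 26 (2019), pp. 153–188.

[24] V. I. YUDOVICH, *An example of loss of stability and generation of a secondary flow in a closed vessel*, Math. USSR-Sb., 3 (1967), pp. 519–533.
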